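\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Bel}{\mathrm{Bel}}
\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\Pl}[1]{\lVert #1\rVert}
\newcommand{\rc}[2]{(\,#1\mid #2\,)}
\newcommand{\cc}[2]{[\,#1\mid #2\,]}
\newcommand{\ES}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Iterated Ranking Contraction Has No\\ Bounded-Width Axiomatisation without Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterated contraction can be specified with the help of a revision operator, or
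purely through the conditionals that belong to contraction, called
contractionals. For the analogues of the Darwiche--Pearl principles, both ways
are known to succeed. We show that they come apart for Spohn's contraction of
ranking functions. Over all finite signatures with at least two atoms, one finite
list of postulates characterises the Darwiche--Pearl revision of natural-valued
ranking functions, and a Levi identity then characterises Spohn's contraction.
Without revision, no postulates of bounded width characterise this contraction
over all finite signatures, whether ranks are natural numbers, reals or ordinals.
The same holds for AGM contraction under the principle of conditional
preservation. The postulates covered are first-order sentences about epistemic
states, and schemes with boundedly many variables for input sequences of any
length, such as the laws of Hild and Spohn. We also give a complete scheme for
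natural ranks, and prove that the number of sequences it has to compare is
exponential in the number of atoms.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the AGM theory of belief change \cite{AGM}, the Levi and Harper identities turn
a characterisation of revision into one of contraction, and conversely. Once
changes are iterated, the link is weaker. Darwiche and Pearl \cite{DP} described
iterated revision by stating which conditional beliefs survive a change. Chopra,
Ghose, Meyer and Wong \cite{CGMW} carried these principles over to contraction,
using postulates that mention a revision operator. Konieczny and Pino P\'erez
\cite{KPP} removed the revision operator from the postulates, and also exhibited
limits of the Levi identity; iterated forms of both identities are studied in
\cite{BC,CB}. Sauerwald, Kern-Isberner and Beierle \cite{SKB} then expressed the
same principles as the preservation of \emph{contractionals}, the conditionals
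induced by contraction \cite{Bochman}, and later treated further principles in
this way \cite{SKB2}. In \cite{SKB} they observe that characterisations are hard
to move between iterated revision and contraction, and they leave the relation
between the two kinds of conditionals for future work.

All these postulates constrain two successive changes and admit many operators.
A standard model that determines the outcome of every sequence of contractions is
given by Spohn's ranking functions \cite{Spohn88,Spohn12}. They also carry
Kern-Isberner's principle of conditional preservation \cite{KI,KBSB}, a
quantitative form of the idea behind the Darwiche--Pearl postulates. It is
therefore natural to ask whether postulates on contractionals can capture this
model completely. The closest result is due to Hild and Spohn \cite{HS}, who give
six laws of iterated contraction and reconstruct a ranking function from
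contraction behaviour. Their reconstruction rests on difference measurement and
uses structural assumptions in addition to the laws. It does not settle whether
these laws, or finitely many others, suffice on their own in the usual setting of
finite signatures.

In this article we give a negative answer for a broad notion of postulate. We
also show that the obstacle is the absence of revision: nested Ramsey test
conditionals characterise ranking revision, and with it ranking contraction, by a
short list of postulates. Hence there is a characterisation of iterated revision
that has no counterpart of the same kind for iterated contraction, although the
two operators are linked by exact Levi and Harper identities.

Non-characterisability results in belief change are known for distance operators
\cite{Schlechta,BenNaim} and for one-step revision over certain classes of partial
orders \cite{TY}. Like the former, and like the classical argument of Scott and
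Suppes \cite{SS}, we introduce a defect that can be repaired at a place which a
given postulate does not inspect. Like the latter, we use Hanf locality. The new
difficulty is that long contraction sequences compare a great many linear
combinations of ranks, so that a defect is normally exposed by a few of them. Our
main construction is a ranking function whose only observable linear relations
form one long circuit.

The contributions of this article are:
\begin{itemize}
\item A finite characterisation of ranking revision and, with its help, of ranking
contraction, for natural ranks and at least two atoms (Theorem~\ref{thm:with}).
\item A proof that neither ranking contraction nor conditional preserving
contraction is characterised over all finite signatures by revision-free
postulates of bounded width (Theorem~\ref{thm:main}).
\item A complete revision-free scheme for natural ranks, with exponential upper
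and lower bounds on the number of sequences it needs (Theorem~\ref{thm:size}).
\end{itemize}
Section~\ref{sec:background} collects the background. Section~\ref{sec:nested}
introduces nested conditionals and defines the width of a postulate.
Sections~\ref{sec:with} and~\ref{sec:without} treat postulates with and without
revision, and Section~\ref{sec:conclusion} concludes.

\section{Formal Background}\label{sec:background}

\subsection{Propositional Logic and Epistemic States}

Throughout, $\Sigma$ is a finite propositional signature and $\Omega$ is its set
of worlds. Equivalent formulas are identified, a world is also read as a complete
conjunction, and $\Mod{\alpha}$ is the set of models of $\alpha$. For
$x,y\in\R^\Omega$ and $S\subseteq\Omega$, we write $x\cdot y$ for the inner
product, and we call $S$ \emph{$x$-balanced} if $\sum_{\omega\in S}x(\omega)=0$.

An operator $\circ$ acts on an arbitrary set $\ES$ of epistemic states. Each state
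$\Psi$ has a consistent belief set $\Bel(\Psi)$ with models $\Pl{\Psi}$, and
$\Psi\models\alpha$ means $\alpha\in\Bel(\Psi)$. Worlds outside $\Pl{\Psi}$ are
\emph{disbelieved}. Inputs of revisions are consistent, and inputs of
contractions are not tautologies; contracting a tautology may be taken to change
nothing. For a sequence $\sigma=\alpha_1\ldots\alpha_n$ of inputs we put
$\Psi\circ\sigma=\Psi\circ\alpha_1\circ\dots\circ\alpha_n$. The empty sequence is
$\varepsilon$, and $\alpha^n$ consists of $n$ copies of $\alpha$.

\subsection{Iterated Revision and Contraction}

An operator $*$ is an \emph{AGM revision}, and an operator $\div$ is an \emph{AGM
contraction}, if every state $\Psi$ has a total preorder $\le_\Psi$ on $\Omega$
with minimal worlds $\Pl{\Psi}$ such that, respectively,
\[
\Pl{\Psi*\alpha}=\min(\Mod{\alpha},\le_\Psi),\qquad
\Pl{\Psi\div\alpha}=\Pl{\Psi}\cup\min(\Mod{\neg\alpha},\le_\Psi).
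\]
Both notions have finite axiomatisations by one-step postulates \cite{DP,KPP}. Of
the iteration postulates for revision \cite{DP} we need only one:
\begin{description}
\item[\normalfont(DP2)] if $\beta\models\neg\alpha$, then
$\Bel(\Psi*\alpha*\beta)=\Bel(\Psi*\beta)$
\end{description}
Let $X=_\alpha Y$ mean that the belief sets $X$ and $Y$ have the same models
within $\Mod{\alpha}$. The iteration postulates of \cite{SKB} are:
\begin{description}
\item[\normalfont(C8)] if $\neg\alpha\models\beta$, then
$\Bel(\Psi\div\alpha\div\beta)=_\alpha\Bel(\Psi\div\beta)$
\item[\normalfont(C9)] if $\alpha\models\beta$, then
$\Bel(\Psi\div\alpha\div\beta)=_{\neg\beta}\Bel(\Psi\div\beta)$
\item[\normalfont(C10)] if $\neg\alpha\models\gamma$ and
$\Psi\div\beta\models\gamma$, then $\Psi\div\alpha\div\beta\models\gamma$
\item[\normalfont(C11)] if $\alpha\models\gamma$ and
$\Psi\div\alpha\div\beta\models\gamma$, then $\Psi\div\beta\models\gamma$
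\end{description}
An AGM contraction satisfies them exactly when contracting $\alpha$ keeps the
order within $\Mod{\alpha}$, keeps the order within $\Mod{\neg\alpha}$, and keeps
every weak or strict preference for a countermodel of $\alpha$ over a model
\cite[Theorem~1]{SKB}.

\subsection{Ranking Functions}

A \emph{ranking function} is a map $\kappa:\Omega\to\N$ whose zero set
$\Pl{\kappa}$ is not empty. Its belief set has the models $\Pl{\kappa}$, and
$\kappa(\alpha)$ is the least rank of a model of $\alpha$, with
$\kappa(\bot)=\infty$. The revision of \cite{DP} and the contraction of
\cite{Spohn88,HS} are
\[
(\kappa*\alpha)(\omega)=
\begin{cases}\kappa(\omega)-\kappa(\alpha)&\omega\models\alpha\\
\kappa(\omega)+1&\omega\not\models\alpha\end{cases}
\qquad
(\kappa\div\alpha)(\omega)=
\begin{cases}\kappa(\omega)&\omega\models\alpha\\
\kappa(\omega)-\kappa(\neg\alpha)&\omega\not\models\alpha.\end{cases}
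\]
They are AGM operators satisfying (DP2) and (C8) to (C11). They are linked by the
Levi identity $\kappa*\alpha=(\kappa\div\neg\alpha)*\alpha$ and by the Harper
identity $\kappa\div\alpha=\min(\kappa,\kappa*\neg\alpha)$. Contraction is defined
in the same way for non-negative real ranks, and also for ordinal ranks, where
$y-x$ is the unique $d$ with $x+d=y$. Ranks are natural numbers unless we say
otherwise.

\begin{definition}\label{def:classes}
An operator $\div$ is a \emph{natural (real, ordinal) ranking contraction} if for
every state $\Psi$ there is a ranking function $\kappa$ with natural (real,
ordinal) ranks such that $\Pl{\Psi\div\sigma}=\Pl{\kappa\div\sigma}$ for all
$\sigma$. It is \emph{conditional preserving} if it is an AGM contraction and
there is an assignment $\Psi\mapsto\kappa_\Psi$ of real ranking functions with
$\Pl{\kappa_\Psi}=\Pl{\Psi}$ such that $\kappa_{\Psi\div\alpha}-\kappa_\Psi$ is
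always constant on $\Mod{\alpha}$ and constant on $\Mod{\neg\alpha}$.
\end{definition}
The last condition is the principle of conditional preservation for propositional
inputs \cite{KI,KBSB}.

\section{Nested Conditionals and Postulates}\label{sec:nested}

We first extend both kinds of conditionals to sequences of inputs, and then say
what counts as a postulate.

\subsection{Nested Conditionals and Contractionals}

A state $\Psi$ accepts the \emph{nested Ramsey test conditional}
$\rc{\delta}{\sigma}$ if $\Psi*\sigma\models\delta$, and it accepts the
\emph{nested contractional} $\cc{\delta}{\sigma}$ if
$\Psi\div\sigma\models\delta$. Sequences of length one give the conditionals of
\cite{DP} and the contractionals of \cite{SKB}. We write $\Psi\approx_\circ\Phi$
if $\Bel(\Psi\circ\sigma)=\Bel(\Phi\circ\sigma)$ for all $\sigma$. For a non-empty
$S\subseteq\Omega$, to \emph{lower} $S$ means to contract the formula whose
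countermodels are the worlds in $S$.

\begin{example}\label{ex:sum}
Let $\omega_1,\omega_2,\omega_3$ be distinct. If we lower $\{\omega_1,\omega_2\}$
and then $\{\omega_1,\omega_3\}$, the rank of $\omega_1$ becomes
$\max\{0,\kappa(\omega_1)-\kappa(\omega_2)-\kappa(\omega_3)\}$. Thus a nested
contractional tells whether $\kappa(\omega_1)>\kappa(\omega_2)+\kappa(\omega_3)$.
Observations of this kind underlie the measurement of ranks in \cite{HS}.
\end{example}

\subsection{Postulates of Bounded Width}

We admit two kinds of postulates. The first extends the normal characterisations
of Ben-Naim \cite{BenNaim} by variables for sequences, by repetition, and by
equivalence of states.

\begin{definition}[Scheme]\label{def:scheme}
Let $\Psi_1,\dots,\Psi_m$ be states and $\sigma_1,\dots,\sigma_m$ input sequences.
For a word $w=l_1\ldots l_s$ over $\{1,\dots,m\}$, possibly empty, let
$\Psi_{i,w}=\Psi_i\circ\sigma_{l_1}\ldots\sigma_{l_s}$. The \emph{record} of these
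states and sequences consists of $\sigma_1,\dots,\sigma_m$ and, for all
$i,w,i',w'$,
\begin{enumerate}[(i)]
\item the belief sets of the states passed on the way from $\Psi_i$ to
$\Psi_{i,w}$,
\item the belief sets $\Bel(\Psi_{i,w}\circ\rho)$ for all $\rho$ of length at most
$m$, and
\item the truth value of $\Psi_{i,w}\approx_\circ\Psi_{i',w'}$.
\end{enumerate}
A \emph{scheme of width $m$} is an arbitrary set of records. An operator satisfies
the scheme if all its records belong to this set.
\end{definition}

For a pair of operators, each input is labelled with the operator to be applied.
The AGM postulates, the Darwiche--Pearl postulates and (C8) to (C11) are schemes
of width at most two. The laws of Hild and Spohn are schemes as well. An example
is their restricted commutativity: if $\alpha\lor\beta\equiv\top$, then
$\Psi\div\alpha\div\beta\approx_\div\Psi\div\beta\div\alpha$. A scheme may use
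$\approx_\circ$ in its premises, and it may demand that something happens after
sufficiently many repetitions of an input.

\begin{definition}[First-Order Postulate]\label{def:fo}
View an operator as a relational structure on $\ES$, with a unary relation
$\{\Psi\mid\Psi\models\gamma\}$ for each formula $\gamma$ and a binary relation
$\{(\Psi,\Psi\circ\alpha)\mid\Psi\in\ES\}$ for each input $\alpha$. A
\emph{first-order postulate of width $m$} is a first-order sentence with equality
over this structure whose quantifier rank is at most $m$.
\end{definition}

Quantifiers over formulas or worlds are finite conjunctions and disjunctions here.
So any fixed sentence that quantifies over states, formulas and worlds, in any
alternation, has a width independent of $\Sigma$.

\begin{definition}\label{def:bounded}
A \emph{postulate} is a scheme or a first-order postulate. A class of operators
has a \emph{characterisation of bounded width} if there is an $m$ such that, for
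every finite $\Sigma$, its members over $\Sigma$ are exactly the operators that
satisfy some set of postulates of width at most $m$.
\end{definition}
The set may be infinite and may depend on $\Sigma$ in any way. In particular,
every finite list of postulates of the forms just discussed has bounded width.

\section{Postulates with Revision}\label{sec:with}

In this section $|\Sigma|\ge2$, so there are at least four worlds.

\subsection{Postulates for Ranking Revision}

Let $\beta$ be neither inconsistent nor a tautology, and let
$\pi=\gamma_1\ldots\gamma_n$ be any sequence of formulas, called \emph{reports}.
We put
\[
\Psi^\beta_\pi=\Psi*\neg\beta*(\beta\to\gamma_1)*\dots*(\beta\to\gamma_n)
\]
and write $\Psi\models\rc{\delta}{\beta;\pi}$ for
$\Psi^\beta_\pi\models\rc{\delta}{\beta}$. This nested conditional describes an
agent who first sets $\beta$ aside, then hears reports on what holds if $\beta$,
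and finally learns $\beta$. We call $\alpha$ \emph{unsurprising} in $\Psi$ if
$\Psi\not\models\neg\alpha$. For an AGM revision, $\neg\beta$ remains believed
while the reports arrive, so each input $\beta\to\gamma_i$ is unsurprising.
Consider the following postulates.

\begin{description}
\item[\normalfont(N1)] if $\beta\models\alpha$ or $\beta\models\neg\alpha$, then
$\Psi*\alpha\models\rc{\delta}{\beta;\pi}\Leftrightarrow
\Psi\models\rc{\delta}{\beta;\pi}$\\
\emph{Explanation:} An input that is settled by $\beta$ does not affect how
beliefs conditional on $\beta$ respond to reports.
\item[\normalfont(N2)] if $\Psi\not\models\neg\alpha$, then
$\Psi*\alpha\models\rc{\delta}{\beta;\pi}\Leftrightarrow
\Psi\models\rc{\delta}{\beta;\pi\alpha}$\\
\emph{Explanation:} An unsurprising input counts as one further report.
\item[\normalfont(N3)] if $\Psi\not\models\neg\alpha$, then
$\Psi*\alpha\models\rc{\alpha}{\beta}\Leftrightarrow
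\Psi\not\models\rc{\neg\alpha}{\beta}$\\
\emph{Explanation:} An unsurprising input decides an open conditional question,
but does not turn a conditional belief into its opposite.
\item[\normalfont(N4)] if $\alpha\land\beta$ is consistent, then
$\Psi\models\rc{\alpha}{\beta;\alpha^n}$ for some $n$\\
\emph{Explanation:} A report that is repeated often enough is accepted.
\item[\normalfont(N5)] if $\Psi\not\models\neg\beta$, then
$\Psi*\alpha\models\rc{\delta}{\beta;\neg\alpha}\Leftrightarrow
(\beta\to\delta)\in\Bel(\Psi)\cap\Bel(\Psi*\alpha)$\\
\emph{Explanation:} One report against the last input puts the old and the new
beliefs on a par, as in the Harper identity.
\end{description}
One direction of (N3) is a restriction of the independence condition of
\cite{BM,JT}, and (N4) is modelled on the success condition for improvement
operators \cite{KPPimp}.

\begin{proposition}\label{prop:revision}
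Let $*$ be an AGM revision satisfying (DP2). The following statements are
equivalent:
\begin{enumerate}[(a)]
\item The operator $*$ satisfies (N1) to (N5).
\item There is an assignment $\Psi\mapsto\kappa_\Psi$ of ranking functions with
$\Pl{\kappa_\Psi}=\Pl{\Psi}$ and $\kappa_{\Psi*\alpha}=\kappa_\Psi*\alpha$.
\end{enumerate}
In this case $\kappa_\Psi$ is determined by the nested Ramsey test conditionals
accepted in $\Psi$.
\end{proposition}

\begin{proof}
\textbf{Part I:} Assume (b), and write $\kappa=\kappa_\Psi$. Then
$\Psi\models\rc{\delta}{\beta;\gamma_1\ldots\gamma_n}$ holds exactly if $\delta$
is true in the models of $\beta$ that minimise
\begin{equation}\label{eq:count}
\kappa(\omega)+|\{i\mid\omega\not\models\gamma_i\}|.
\end{equation}
This gives (N4). It gives (N1) because revision adds a constant on $\Mod{\alpha}$
and a constant on $\Mod{\neg\alpha}$. An unsurprising $\alpha$ adds $1$ on
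$\Mod{\neg\alpha}$ and nothing else. This yields (N2), and also (N3), whose two
sides say $\kappa(\alpha\land\beta)<\kappa(\neg\alpha\land\beta)+1$ and
$\kappa(\alpha\land\beta)\le\kappa(\neg\alpha\land\beta)$. In (N5), the function
to be minimised is $1+\min(\kappa,\kappa*\alpha)$. As $\kappa(\beta)=0$, its
minimisers are the models of $\beta$ in $\Pl{\Psi}\cup\Pl{\Psi*\alpha}$. Finally,
taking $\beta=u\lor v$ in \eqref{eq:count} shows that the nested conditionals
determine all differences $\kappa(v)-\kappa(u)$, and hence $\kappa$.

\textbf{Part II:} Assume (a). By (N3) with $\beta=u\lor v$, for all worlds $u,v$
and states $\Phi$,
\begin{equation}\label{eq:step}
u<_{\Phi*\alpha}v\ \Leftrightarrow\ u\le_\Phi v
\quad\text{if $\alpha$ is unsurprising in $\Phi$, $u\models\alpha$ and
$v\not\models\alpha$.}
\end{equation}

\emph{Differences.} Fix $\Psi$ and distinct $u,v$, and let $\beta=u\lor v$. Put
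$\pi_t=v^t$ for $t\ge0$ and $\pi_t=u^{-t}$ for $t<0$, and let $\le_t$ be the
preorder of $\Psi^\beta_{\pi_t}$. For $t\ge0$, state $t+1$ arises from state $t$
by the unsurprising input $\neg u$. For $t<0$, state $t$ arises from state $t+1$
by the unsurprising input $\neg v$. In both cases \eqref{eq:step} gives
\[
u<_t v\ \Leftrightarrow\ u\le_{t+1}v.
\]
So $\{t\in\Z\mid u\le_t v\}$ is closed downwards. By (N4) it is neither empty nor
all of $\Z$. Let $d_\Psi(u,v)$ be its maximum. This is the only $t$ at which $u$
and $v$ are tied, whence $d_\Psi(v,u)=-d_\Psi(u,v)$. By (DP2), $u\le_\Psi v$ holds
exactly if $d_\Psi(u,v)\ge0$. We put $d_\Psi(u,u)=0$. Moreover,
\begin{align}
d_{\Psi*\alpha}(u,v)&=d_\Psi(u,v)
&&\text{if $u$ and $v$ agree on $\alpha$,}\label{eq:same}\\
d_{\Psi*\alpha}(u,v)&=d_\Psi(u,v)-1
&&\text{if $\alpha$ is unsurprising, $u\not\models\alpha$ and $v\models\alpha$.}
\label{eq:shift}
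\end{align}
Equation \eqref{eq:same} follows from (N1). For \eqref{eq:shift}, (N2) shows that
$(\Psi*\alpha)^\beta_{\pi_t}$ orders $u$ and $v$ as $\Psi^\beta_{\pi_t}*\neg u$
does. By \eqref{eq:step}, $u\le v$ holds there exactly if $u<_t v$, that is, if
$t\le d_\Psi(u,v)-1$.

\emph{Additivity.} Let $u,v,w$ be distinct, and consider the sum
$d(u,v)+d(v,w)+d(w,u)$. Revise $\Psi$ by a fourth world. By \eqref{eq:same} the
sum does not change. Afterwards, any number of inputs $\neg u$, $\neg v$, $\neg w$
are unsurprising, and they preserve the sum by \eqref{eq:same} and
\eqref{eq:shift}. Using them $a$, $b$ and $c$ times adds $b-a$ to $d(u,v)$ and
$c-b$ to $d(v,w)$, so we can make both zero. Then the three worlds are tied, and
$d(w,u)=0$ as well. Hence the sum was zero in $\Psi$.

\emph{Ranks.} Choose $z\in\Pl{\Psi}$ and let
$\kappa_\Psi(\omega)=d_\Psi(z,\omega)$. This is a ranking function with zero set
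$\Pl{\Psi}$, and $d_\Psi(u,v)=\kappa_\Psi(v)-\kappa_\Psi(u)$. By \eqref{eq:same},
$\kappa_{\Psi*\alpha}-\kappa_\Psi$ is constant on $\Mod{\alpha}$ and on
$\Mod{\neg\alpha}$. The first constant is $-\kappa_\Psi(\alpha)$, because
$\kappa_{\Psi*\alpha}(\alpha)=0$. It remains to show that the second is $1$. For
unsurprising $\alpha$ this follows from \eqref{eq:shift}. Otherwise
$z\not\models\alpha$. Take $u\in\Pl{\Psi*\alpha}$ and $\beta=u\lor z$. Then (N5)
says that $u$ and $z$ are tied in $(\Psi*\alpha)^\beta_{z}$. So
$\kappa_{\Psi*\alpha}(z)=d_{\Psi*\alpha}(u,z)=1=\kappa_\Psi(z)+1$.
\end{proof}

\subsection{Representation Theorem for Ranking Contraction}

We link the two operators by a nested form of the iterated Levi identity of
\cite{CB}:
\begin{description}
\item[\normalfont(NL)] $(\Psi\div\neg\alpha)*\alpha\ \approx_*\ \Psi*\alpha$
\end{description}
Call $(*,\div)$ a \emph{Levi pair} if $*$ is an AGM revision, $\div$ is an AGM
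contraction on the same states, and (DP2), (N1) to (N5) and (NL) hold. All these
conditions are schemes of width at most four.

\begin{theorem}[Representation Theorem]\label{thm:with}
Let $|\Sigma|\ge2$. Then $(*,\div)$ is a Levi pair if and only if there is an
assignment of ranking functions with $\Pl{\kappa_\Psi}=\Pl{\Psi}$,
$\kappa_{\Psi*\alpha}=\kappa_\Psi*\alpha$ and
$\kappa_{\Psi\div\alpha}=\kappa_\Psi\div\alpha$. Consequently, an operator is a
natural ranking contraction if and only if each of its states accepts the same
nested contractionals as some state of some Levi pair.
\end{theorem}

\begin{proof}
Such an assignment yields a Levi pair by Proposition~\ref{prop:revision} and the
Levi identity for ranking functions. Conversely, take a Levi pair and the
assignment of Proposition~\ref{prop:revision}. Let
$\lambda=\kappa_{\Psi\div\neg\alpha}$. Then $\lambda(\alpha)=0$ since $\div$ is an
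AGM contraction, and $\lambda*\alpha=\kappa_\Psi*\alpha$ by (NL). Hence $\lambda$
equals $\kappa_\Psi-\kappa_\Psi(\alpha)$ on $\Mod{\alpha}$ and $\kappa_\Psi$
elsewhere, that is, $\lambda=\kappa_\Psi\div\neg\alpha$. The last claim follows
because the set of all ranking functions carries a Levi pair.
\end{proof}

\section{Postulates without Revision}\label{sec:without}

We now ask what can be said with contractionals alone. We first give a complete
scheme of unbounded width, and then show that no bound is possible.

\subsection{Balanced Sequences}

Lowering an $r$-balanced set does not change $r\cdot\kappa$. This leads to a
cancellation condition in the style of Scott \cite{Scott}. Say that $\sigma$ is
\emph{$r$-balanced at $\Psi$} if $\Mod{\neg\alpha}$ is $r$-balanced for every
input $\alpha$ of $\sigma$ that is believed at the moment it is contracted.
\begin{description}
\item[\normalfont(B$_n$)] Let $r_1,\dots,r_n\in\Z^\Omega$ have sum zero, and let
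each $\sigma_i$ be $r_i$-balanced at $\Psi$. If
$\Psi\models\cc{\neg\omega}{\sigma_i}$ for some $i,\omega$ with $r_i(\omega)>0$,
then $\Psi\models\cc{\neg\omega'}{\sigma_j}$ for some $j,\omega'$ with
$r_j(\omega')<0$.\\
\emph{Explanation:} If weights cancel overall, then balanced contractions cannot
leave disbelief on a positive weight without leaving some on a negative weight.
\end{description}

\begin{proposition}\label{prop:balance}
Every natural ranking contraction satisfies (B$_n$) for all $n$. Every AGM
contraction that satisfies (B$_{|\Omega|+1}$) is a natural ranking contraction.
\end{proposition}

\begin{proof}
The first claim follows from
$\sum_i r_i\cdot(\kappa\div\sigma_i)=\sum_i r_i\cdot\kappa=0$.

For the second, fix $\Psi$ and define vectors $\ell_{\sigma,\omega}\in\Z^\Omega$.
Let $\ell_{\varepsilon,\omega}$ be the unit vector $e_\omega$. If
$\Psi\div\sigma\models\alpha$, choose a countermodel $u$ of $\alpha$ in
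$\Pl{\Psi\div\sigma\alpha}$, and put
$\ell_{\sigma\alpha,\omega}=\ell_{\sigma,\omega}-\ell_{\sigma,u}$ for all
$\omega\not\models\alpha$. In all other cases put
$\ell_{\sigma\alpha,\omega}=\ell_{\sigma,\omega}$. By induction,
$\ell_{\sigma,\omega}$ agrees with $e_\omega$ on the worlds disbelieved in
$\Psi\div\sigma$. Also, $\sigma$ is $\ell_{\sigma,\omega}$-balanced at $\Psi$.
Indeed, earlier inputs stay balanced by linearity. If the new input $\alpha$ is
believed, its countermodels are disbelieved, so $\ell_{\sigma,\omega}$ sums over
them to $1$ if $\omega\not\models\alpha$ and to $0$ otherwise.

Consider the constraints $\ell_{\sigma,\omega}\cdot x>0$ for $\omega$ disbelieved
in $\Psi\div\sigma$, and $\ell_{\sigma,\omega}\cdot x=0$ for all other $\omega$.
There are finitely many, since fewer than $|\Omega|$ inputs of any sequence are
believed when contracted. Suppose they have no solution in $\R^\Omega$. By Helly's
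theorem, some $|\Omega|+1$ of them have none. By Motzkin's transposition theorem,
integer multiples of their vectors sum to zero, where the multipliers of the
strict constraints are non-negative and not all zero. These multiples violate
(B$_{|\Omega|+1}$).

So there is a solution. The constraints are homogeneous with integer
coefficients, so there is an integer solution $\kappa$. Induction gives
$(\kappa\div\sigma)(\omega)=\ell_{\sigma,\omega}\cdot\kappa$: all these numbers
are non-negative, so the chosen $u$ has minimal rank among the countermodels.
Hence $\Pl{\kappa\div\sigma}=\Pl{\Psi\div\sigma}$ for all $\sigma$.
\end{proof}

\subsection{A Ranking Function with Few Ties}

Fix an even number $K\ge4$, and put $h=2K^2+2$ and $b=5K^3$. Let $U$ be the
disjoint union of $\{u_*\}$ and of blocks $U_0,\dots,U_{K-1}$ of size $b$. We
first find $K$ vectors with sum zero, each of which has many small entries, while
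no essentially different combination of them does.

\begin{proposition}\label{prop:vectors}
There are $c_0,\dots,c_{K-1}\in\Z^U$ with the following properties:
\begin{enumerate}[(a)]
\item $\sum_i c_i=0$ and $c_i(u_*)=(-1)^i$.
\item On $U_i$, the vector $c_i$ takes the values $1,2,4,\dots,2^{b-1}$. On every
other block, $2^h<|c_i(u)|\le2^b$.
\item If a real combination $\sum_l a_lc_l$ has at least $K^2$ entries outside
$u_*$ that are integers of absolute value at most $2^h$, then all the $a_l$, with
at most one exception, are equal.
\end{enumerate}
In particular, $c_1,\dots,c_{K-1}$ are linearly independent.
\end{proposition}

\begin{proof}
Let $B=2^{4K^3}$, and write $i'$ for $i+1$ modulo $K$. The entries at $u_*$ and
the entries of $c_i$ on $U_i$ are prescribed. For $u\in U_i$ and
$l\notin\{i,i'\}$, draw $c_l(u)$ independently and uniformly from
$\{B+1,\dots,2B\}$. Choose $c_{i'}(u)$ so that the entries at $u$ sum to zero.
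Since $K$ is even, $B\ge2^h$ and $2KB\le2^{b-1}$, statements (a) and (b) hold.

Consider triples $(i,X,y)$ where $X\subseteq U_i$ has $K$ elements and
$y\in\Z^X$ has entries of absolute value at most $2^h$. Call a triple \emph{bad}
if the $K-2$ vectors $c_l|_X$ with $l\notin\{i,i'\}$ are linearly dependent modulo
the span of $c_i|_X$ and $y$. If these vectors are drawn one after the other, each
has to avoid a subspace of dimension at most $K-1$. It falls into a given proper
subspace with probability at most $1/B$, because one coordinate is then determined
by the others. So the expected number of bad triples is at most
\[
K\cdot b^K\cdot2^{(h+2)K}\cdot K/B
= b^K\cdot K^22^{4K}\cdot2^{-2K^3}<1,
\]
using $b^K\le2^{K^3}$ and $K^22^{4K}<2^{K^3}$. Fix an outcome without bad triples.

For (c), some block $U_i$ contains a set $X$ of $K$ positions with small integer
entries. Let $y$ be the restriction of the combination to $X$. By (a),
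$y=\sum_{l\ne i'}(a_l-a_{i'})\,c_l|_X$. Since $(i,X,y)$ is not bad, $a_l=a_{i'}$
for all $l\ne i$. Finally, a vanishing combination equals $(a_i-a_{i'})c_i$ for
some $i$ by this argument, so all its coefficients are equal. This gives the
independence.
\end{proof}

From now on let $|\Omega|\ge11K^4$. For each $u\in U$ choose two worlds $u^+$ and
$u^-$, all distinct. They form a proper subset $W$ of $\Omega$, of size
$10K^4+2$. It is divided into $W_*=\{u_*^+,u_*^-\}$ and the sets $W_i$ that come
from the blocks $U_i$. Define $r_i\in\Z^\Omega$ by $r_i(u^\pm)=\pm c_i(u)$ and
$r_i=0$ outside $W$. Then $\sum_ir_i=0$. Each $r_i$ is non-zero throughout $W$,
and its entries sum to zero.

Next we describe what a sequence of contractions can compare. An
\emph{elimination} is a list $(S_1,w_1),\dots,(S_t,w_t)$ with $t\ge0$ and
$w_s\in S_s\subseteq W\setminus\{w_1,\dots,w_{s-1}\}$. Let $p,q$ be distinct
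worlds of $W$ that are not among the $w_s$. Their \emph{comparison vector}
$\ell\in\Z^\Omega$ has $\ell(p)=1$ and $\ell(q)=-1$, vanishes outside
$\{p,q,w_1,\dots,w_t\}$, and makes every $S_s$ balanced. It is uniquely determined
by the recursion
\begin{equation}\label{eq:rec}
\ell(w_s)=-\sum_{\omega\in S_s\setminus\{w_s\}}\ell(\omega)
\qquad(s=t,\dots,1).
\end{equation}
There are finitely many comparison vectors. Suppose that a ranking function
$\lambda$ disbelieves exactly $W$, and that lowering $S_1,\dots,S_t$ removes just
$w_1,\dots,w_t$, in this order, from the disbelieved worlds. Then the resulting
ranking function $\lambda'$ satisfies
\begin{equation}\label{eq:compare}
\lambda'(p)-\lambda'(q)=\ell\cdot\lambda'=\ell\cdot\lambda.
\end{equation}
List $W$ with the worlds that are not eliminated first, followed by
$w_t,\dots,w_1$. Each use of \eqref{eq:rec} at most doubles the sum of the
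absolute values defined so far, and this sum starts at $2$. Therefore
\begin{equation}\label{eq:small}
|\ell(\omega)|\le2^h\quad\text{for the first $h$ worlds $\omega$ of this list.}
\end{equation}

\begin{proposition}\label{prop:span}
Every comparison vector in the span of $r_0,\dots,r_{K-1}$ is of the form
$\pm r_i$.
\end{proposition}

\begin{proof}
The $h$ worlds in \eqref{eq:small} come from at least $K^2$ elements of
$U\setminus\{u_*\}$. By Proposition~\ref{prop:vectors}(a) and (c), $\ell=a\,r_i$
for some $i$ and some real $a$. The entry at $u_*^+$ shows that $a$ is an integer,
and $\ell(p)=1$ gives $a=\pm1$.
\end{proof}

A rational vector space is not a finite union of proper subspaces. So there is an
integer vector $z$, zero outside $W$, that is orthogonal to all $r_i$ but to no
comparison vector outside their span. For a large integer
$N>3^{|U|}\max_\omega|z(\omega)|$ we define
\[
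\kappa(\omega)=N+z(\omega)\ \text{ for }\omega\in W,\qquad
\kappa(\omega)=0\ \text{ otherwise.}
\]
Then $r_i\cdot\kappa=0$ for all $i$. If $N$ is large enough,
Proposition~\ref{prop:span} gives $\ell\cdot\kappa\ne0$ for every comparison
vector $\ell$ other than the $\pm r_i$. We keep this $\kappa$ fixed, and write
$D(\sigma)$ for the set of worlds disbelieved in $\kappa\div\sigma$. Lowering $S$
has an effect only if $S\subseteq D(\sigma)$. A step that removes more than one
world from $D$ is called a \emph{tie}.

\begin{proposition}\label{prop:ties}
A tie leads from a two-element set $\{p,q\}$ to the empty set. With suitable
naming, the comparison vector of $p$ and $q$ is $r_i$ for a unique $i$, the
\emph{type} of the tie. Every prefix $\tau$ that ends before the tie and has
$|D(\tau)|\le h$ satisfies $D(\tau)\subseteq W_*\cup W_i$.
\end{proposition}

\begin{proof}
The effective steps before the first tie form an elimination. Two worlds $p,q$
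removed by the tie have equal rank, so by \eqref{eq:compare} their comparison
vector is some $\pm r_i$. The index is unique by
Proposition~\ref{prop:vectors}(b). As $r_i$ has no zero in $W$, all other worlds
of $W$ have been eliminated. The last claim follows from \eqref{eq:small} and
Proposition~\ref{prop:vectors}(b), since $D(\tau)$ is an initial part of the list.
\end{proof}

So a sequence contains at most one tie. We now show that every type occurs.

\begin{proposition}\label{prop:tests}
For each $i$ there is a sequence $\theta_i$ that lowers only $r_i$-balanced sets
and ends with a tie of type $i$ between $u_*^+$ and $u_*^-$.
\end{proposition}

\begin{proof}
Order $U$ by taking $u_*$ first, then $U_i$ by increasing value of $c_i$, and then
the rest. The absolute values of $c_i$ begin with $1,1,2,\dots,2^{b-1}$ and never
exceed $2^b$. So for every $u\ne u_*$ there is a set $X_u$ of earlier elements
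with $|c_i(u)|=\sum_{v\in X_u}|c_i(v)|$.

We process the elements $u\ne u_*$ from last to first, in one \emph{round} each.
At the start of a round, the disbelieved worlds are those of the unprocessed
elements. There are at least four, and their ranks lie within some $E<N/3$ of $N$.
First lower $\{u^+,u^-\}$. By Proposition~\ref{prop:ties}, exactly one of these
worlds, say $w$, stays disbelieved, and its rank is at most $2E$. Then lower the
set that consists of $w$ and, for each $v\in X_u$, the one of $v^+,v^-$ at which
$r_i$ has the sign opposite to $r_i(w)$. Both sets are $r_i$-balanced. Since
$2E<N-E$, the second step removes just $w$, and the remaining ranks lie within
$3E$ of $N$. By the choice of $N$, the bound $E<N/3$ holds in every round.

After the last round only $W_*$ is disbelieved. Its two worlds have equal rank,
because $r_i\cdot\kappa=0$ has been preserved. The last step of $\theta_i$ lowers
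$W_*$ and is a tie. Its type is $i$ by the uniqueness of comparison vectors.
\end{proof}

\subsection{Breaking One Tie}

For $J\subseteq\{1,\dots,K-1\}$ we define a variant $D_J$ of $D$ in which the ties
with a type in $J\cup\{0\}$ are broken. If $\sigma$ contains no such tie, let
$D_J(\sigma)=D(\sigma)$. Otherwise let $i$ be the type, and let $p,q$ be the tied
worlds, with $r_i(p)=1$ and $r_i(q)=-1$. The \emph{survivor} $s$ is $p$ if $i=0$,
and $q$ if $i\in J$. We put $D_J(\sigma)=\emptyset$ if the input $\neg s$ occurs
after the tie, and $D_J(\sigma)=\{s\}$ otherwise.

\begin{proposition}\label{prop:repair}
If $J\ne\emptyset$, there is a ranking function $\kappa_J$ such that
$\kappa_J\div\sigma$ disbelieves exactly $D_J(\sigma)$, for all $\sigma$.
\end{proposition}

\begin{proof}
By linear independence there is an integer vector $y$, zero outside $W$, with
$r_i\cdot y<0$ for $i\in J$ and $r_i\cdot y=0$ for all other $i\ge1$. Then
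$r_0\cdot y>0$, as the $r_i$ sum to zero. Let $\kappa_J=N'\kappa+y$ for a large
integer $N'$. Then $\kappa_J$ disbelieves exactly $W$, and every comparison vector
other than the $\pm r_i$ has the same sign on $\kappa_J$ as on $\kappa$. By
\eqref{eq:compare} and induction, the two ranking functions lose the same world at
each step before a tie. At a tie of type $i$, the rank of $p$ minus the rank of
$q$ under $\kappa_J$ is $r_i\cdot y$, which gives the stated outcome. A single
disbelieved world $s$ is removed by the input $\neg s$ and by no other.
\end{proof}

We now define the two operators. Let $C\ge1$. The states in $\ES_2$ are the
triples $(J,n,\sigma)$, where $J\subseteq\{1,\dots,K-1\}$, $1\le n\le C$, and the
\emph{history} $\sigma$ is an input sequence without repetitions. Such a state
disbelieves exactly $D_J(\sigma)$. The operator $\div_2$ appends its input to the
history, unless the input is already present. Deleting a repeated input never
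changes $D_J$: it has no effect on the ranks, and $\neg s$ cannot occur before a
tie with survivor $s$. Hence $(J,n,\sigma)\div_2\rho$ disbelieves exactly
$D_J(\sigma\rho)$.

Let $\div_1$ be the restriction of $\div_2$ to the set $\ES_1$ of states with
$J\ne\emptyset$. Both sets of states are finite. By
Proposition~\ref{prop:repair}, the assignment
$(J,n,\sigma)\mapsto\kappa_J\div\sigma$ shows that $\div_1$ is a natural ranking
contraction and is conditional preserving.

\begin{proposition}\label{prop:notranking}
The operator $\div_2$ is not conditional preserving, and it is not a natural, real
or ordinal ranking contraction.
\end{proposition}

\begin{proof}
Let $\Psi=(\emptyset,1,\varepsilon)$. In $\Psi\div_2\theta_i$, no world is
disbelieved if $i\ge1$, and exactly $u_*^+$ is disbelieved if $i=0$.

\textbf{Part I:} Suppose that $\div_2$ is conditional preserving or a real ranking
contraction, and let $\lambda$ be the real ranking function of $\Psi$. Each step
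of $\theta_i$ adds a constant on an $r_i$-balanced set and a constant on its
complement, which is also $r_i$-balanced. So the inner product with $r_i$ stays
the same. Evaluating it at the end gives $r_i\cdot\lambda=0$ for $i\ge1$ and
$r_0\cdot\lambda>0$. This contradicts $\sum_ir_i=0$. Natural ranks are a special
case.

\textbf{Part II:} Suppose that $\Psi$ contracts like an ordinal ranking function
$\lambda$. Let $\xi$ be the largest power of the first infinite ordinal that does
not exceed $\max\lambda$. Every rank that occurs has the form $\xi\cdot a+\zeta$,
with \emph{leading part} $a\in\N$ and \emph{remainder} $\zeta<\xi$. Since
$\zeta+\xi=\xi$, the leading parts change under contraction like a natural ranking
function, and a world keeps its remainder as long as its leading part stays
positive. Let $\mu\ne0$ be the initial vector of leading parts. As in Part~I,
$r_i\cdot\mu=0$ for $i\ge1$, and hence also for $i=0$.

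We claim that the leading parts are not all zero after any round of $\theta_i$.
Let $\mu'\ne0$ be the leading parts at the start of a round, and let
$\omega_1,\omega_2,\omega_3$ be distinct disbelieved worlds. Their current ranks
under $\kappa$ lie within $E<N/3$ of $N$. So the two steps of
Example~\ref{ex:sum}, applied at this point, would remove $\omega_1$. Neither step
is a tie, since at least four worlds are disbelieved. They would therefore remove
$\omega_1$ under $\lambda$ too, which shows
\begin{equation}\label{eq:triangle}
\mu'(\omega_1)\le\mu'(\omega_2)+\mu'(\omega_3).
\end{equation}
The round leaves at least one world $q$ of $W_*$ untouched. If $\mu'(q)>0$, we are
done. If $\mu'(q)=0$, then by \eqref{eq:triangle} all other disbelieved worlds
have the same leading part, which must be positive. The first step of the round
then gives $w$ the leading part zero, so the second step changes no leading part.
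The other world of $W_*$ stays positive, which proves the claim.

Before the last step of $\theta_i$ only $W_*$ is disbelieved. By the claim and by
$r_i\cdot\mu=0$, its two worlds have the same positive leading part. Leading parts
never increase, so both worlds still have their initial remainders. Whether their
ranks are equal is thus independent of $i$. But the last step removes both worlds
for $i=1$ and only one for $i=0$, a contradiction.
\end{proof}

It remains to show that the defect of $\div_2$ is hidden. For $1\le j<K$ define
$f_j:\ES_2\to\ES_1$ by $f_j(J,n,\sigma)=(J\cup\{j\},n,\sigma)$. This map commutes
with contraction. It preserves the belief set of every state whose history
contains no tie of type $j$. Call $j$ \emph{safe} for a state with history
$\sigma$ if no sequence $\sigma\rho$ with $|\rho|<h$ contains a tie of type $j$.

\begin{proposition}\label{prop:safe}
\begin{enumerate}[(a)]
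\item For each state, at most one $j$ is not safe.
\item If $j$ is safe for $\Psi$ and $\Phi$, and $\Psi\approx_\div\Phi$, then
$f_j(\Psi)\approx_\div f_j(\Phi)$.
\item Both $\div_1$ and $\div_2$ are AGM contractions satisfying (C8) to (C11).
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If the history $\sigma$ contains a tie, no other tie can follow. Otherwise,
suppose that $\sigma\rho$ contains a tie of type $j$ and $|\rho|<h$. Then
$2\le|D(\sigma)|\le h$. Let $\tau=\sigma$ if $|D(\sigma)|\ge3$, and otherwise let
$\tau$ be a prefix of $\sigma$ with $|D(\tau)|=3$. By Proposition~\ref{prop:ties},
$D(\tau)\subseteq W_*\cup W_j$. Since $|W_*|=2$, this determines $j$ from
$\sigma$.

(b) Let $\Psi=(J,n,\sigma)$. Say that $\rho$ \emph{displays $j$} at $\Psi$ if,
while $\Psi$ is contracted by $\rho$, the set of disbelieved worlds is at some
point a three-element subset of $W_*\cup W_j$, and later drops from two worlds to
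none in a single step. We claim that this happens exactly if $j\notin J$ and
$\sigma\rho$ contains a tie of type $j$. A drop from two worlds to none is an
unbroken tie, and the three-element set identifies its type. Conversely, suppose
that $j\notin J$ and $\sigma\rho$ contains a tie of type $j$. Then
$|D(\sigma)|\ge3$, since otherwise the tie would lie in $\sigma$ or could be
performed directly after $\sigma$, against safety. So $\rho$ displays $j$ by
Proposition~\ref{prop:ties}.

If $\rho$ does not display $j$, then $f_j(\Psi)$ and $\Psi$ have the same beliefs
after $\rho$. If it does, let $s$ be the one of the two dropped worlds with
$r_j(s)=-1$. After $\rho$, the state $f_j(\Psi)$ then disbelieves no world if
$\neg s$ occurs after the drop, and exactly $s$ otherwise. Thus the beliefs of
$f_j(\Psi)$ after $\rho$ are determined by $\rho$ and by the beliefs of $\Psi$
along $\rho$. The same rule applies to $\Phi$, which proves (b).

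(c) Each of these postulates concerns one state $\Psi$ and at most two steps. For
a safe $j$, these steps give the same beliefs from $\Psi$ as from $f_j(\Psi)$,
which contracts like a ranking function.
\end{proof}

\subsection{Non-Characterisability Theorem for Iterated Contraction}

For first-order postulates we use Hanf's theorem in the following form \cite{EF}.
Suppose that in two finite relational structures all balls of radius $3^m$ in the
Gaifman graph have fewer than $e$ elements. Suppose also that every isomorphism
type of such a ball, with its centre marked, occurs equally often in both
structures or more than $me$ times in both. Then the structures satisfy the same
sentences of quantifier rank at most $m$.

\begin{theorem}[Non-Characterisability Theorem]\label{thm:main}
For every $m\ge1$ and every sufficiently large finite $\Sigma$ there are AGM
contractions $\div_1$ and $\div_2$ on finite sets of states, both satisfying (C8)
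to (C11), such that:
\begin{enumerate}[(a)]
\item $\div_1$ is a natural ranking contraction and is conditional preserving.
\item $\div_2$ is not a natural, real or ordinal ranking contraction, and is not
conditional preserving.
\item $\div_1$ and $\div_2$ satisfy the same postulates of width at most $m$.
\end{enumerate}
Hence none of the four classes in Definition~\ref{def:classes} has a
characterisation of bounded width.
\end{theorem}

\begin{proof}
Let $t=3m\cdot m!$, and choose an even $K\ge t^2+2$. Then $h>2\cdot3^m>m$. Let
$|\Omega|\ge11K^4$, let $e$ exceed the number of histories, and let $C>me$. Take
the operators constructed above. By Propositions~\ref{prop:repair},
\ref{prop:notranking} and~\ref{prop:safe}(c), only (c) remains to be shown.

\textbf{Part I:} For schemes, we show that both operators have the same records.
Every record of $\div_1$ is one of $\div_2$. Conversely, take
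$\Psi_1,\dots,\Psi_m\in\ES_2$ and sequences $\sigma_1,\dots,\sigma_m$. A second
use of a sequence changes no state, and at most $3\cdot m!$ words over
$\{1,\dots,m\}$ have no repeated letter. So there are at most $t$ distinct states
$\Psi_{i,w}$.

Exclude every $j$ that is not safe for one of these states. For each pair of them
that are not $\approx_\div$-equivalent, choose a sequence $\rho$ after which their
beliefs differ. Exclude also the types of the ties in the two histories extended
by $\rho$. By Proposition~\ref{prop:safe}(a), at most $t+t(t-1)=t^2$ values are
excluded, so some $j\in\{1,\dots,K-1\}$ remains.

Replace each $\Psi_i$ by $f_j(\Psi_i)$ and keep the sequences. Parts (i) and (ii)
of the record are unchanged because $j$ is safe. Equivalences are preserved by
Proposition~\ref{prop:safe}(b), and non-equivalences keep their chosen witnesses.
So the record is also one of $\div_1$. The argument applies equally to smaller
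widths.

\textbf{Part II:} For first-order postulates, note that the Gaifman graph has one
component for each pair $(J,n)$, namely the tree of histories. Consider the ball
of radius $3^m$ around $(\emptyset,n,\sigma)$. Let $\tau$ be $\sigma$ without its
last $3^m$ inputs, or $\varepsilon$ if $\sigma$ is shorter. Every history in the
ball has the form $\tau\rho$ with $|\rho|\le2\cdot3^m<h$. If $j$ is safe for
$(\emptyset,n,\tau)$, then $f_j$ maps the ball isomorphically onto the ball around
$(\{j\},n,\sigma)$. Hence every type of ball in $\ES_2$ occurs in $\ES_1$. By
varying $n$, it occurs at least $C>me$ times in both structures. Hanf's theorem
gives the claim.
\end{proof}

In particular, adding finitely many sound postulates to (C8) to (C11), or to the
laws of Hild and Spohn, never yields a characterisation of ranking contraction
over all finite signatures. This does not conflict with the measurement theorem of
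\cite{HS}. It shows that the structural assumptions of such a theorem cannot be
replaced by sound postulates of bounded width. The construction also shows how
large the complete scheme has to be.

\begin{theorem}\label{thm:size}
Let $|\Sigma|\ge12$, and let $n(\Sigma)$ be the least $n$ such that every AGM
contraction over $\Sigma$ satisfying (B$_n$) is a natural ranking contraction.
Then
\[
(2^{|\Sigma|}/11)^{1/4}-3\ <\ n(\Sigma)\ \le\ 2^{|\Sigma|}+1.
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:balance}. Let $K\ge4$ be the largest even
number with $11K^4\le2^{|\Sigma|}$. Take a state $\Psi\in\ES_2$ and at most $K-2$
sequences. Each of them, appended to the history of $\Psi$, yields at most one
tie. So some type $j\ge1$ does not occur, and $f_j(\Psi)$ has the same beliefs as
$\Psi$ along all these sequences. By Proposition~\ref{prop:balance}, $\div_2$
therefore satisfies (B$_n$) for all $n\le K-2$. With
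Propositions~\ref{prop:notranking} and~\ref{prop:safe}(c), we obtain
$n(\Sigma)\ge K-1>(2^{|\Sigma|}/11)^{1/4}-3$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We compared nested Ramsey test conditionals and nested contractionals as means of
specifying iterated change on ranking functions. For natural ranks and at least
two atoms, the former characterise both revision and contraction by one finite
list of postulates. The latter characterise natural ranking contraction over each
fixed signature, but no bound on the width works for all finite signatures. This
impossibility extends to real ranks, to ordinal ranks and to the principle of
conditional preservation. So the elimination of revision achieved in
\cite{KPP,SKB} cannot be continued up to ranking theory with postulates of bounded
width. The proofs indicate the reason. Revision can add a unit to a rank again and
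again, and so measures ranks one at a time. Contraction uses up a disbelieved
world in every effective step, so one sequence can test only few relations among
the ranks.

Several questions remain. Our notion of postulate does not include arbitrary
alternation of quantifiers over sequences, nor first-order sentences with
$\approx_\div$ as an additional relation. We do not know whether the latter can
define ranking contraction. The exact growth of $n(\Sigma)$ is open, as is a
complete scheme for ordinal ranks.

\begin{thebibliography}{99}\small

\bibitem{AGM} C.~E. Alchourr\'on, P.~G\"ardenfors and D.~Makinson. On the logic of
theory change: Partial meet contraction and revision functions. \emph{Journal of
Symbolic Logic} 50, 510--530, 1985.

\bibitem{BenNaim} J.~Ben-Naim. Lack of finite characterizations for the
distance-based revision. In \emph{Proc.\ KR}, 2006. arXiv:cs/0606082.

\bibitem{Bochman} A.~Bochman. \emph{A Logical Theory of Nonmonotonic Inference and
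Belief Change}. Springer, 2001.

\bibitem{BC} R.~Booth and J.~Chandler. From iterated revision to iterated
contraction: Extending the Harper identity. \emph{Artificial Intelligence} 277,
2019.

\bibitem{BM} R.~Booth and T.~Meyer. Admissible and restrained revision.
\emph{Journal of Artificial Intelligence Research} 26, 127--151, 2006.

\bibitem{CB} J.~Chandler and R.~Booth. Elementary iterated revision and the Levi
identity. In \emph{Proc.\ LORI}, 2019. arXiv:1907.01224.

\bibitem{CGMW} S.~Chopra, A.~Ghose, T.~Meyer and K.-S. Wong. Iterated belief change
and the recovery axiom. \emph{Journal of Philosophical Logic} 37, 501--520, 2008.

\bibitem{DP} A.~Darwiche and J.~Pearl. On the logic of iterated belief revision.
\emph{Artificial Intelligence} 89, 1--29, 1997.

\bibitem{EF} H.-D. Ebbinghaus and J.~Flum. \emph{Finite Model Theory}. Second
edition, Springer, 1999.

\bibitem{HS} M.~Hild and W.~Spohn. The measurement of ranks and the laws of
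iterated contraction. \emph{Artificial Intelligence} 172, 1195--1218, 2008.

\bibitem{JT} Y.~Jin and M.~Thielscher. Iterated belief revision, revised.
\emph{Artificial Intelligence} 171, 1--18, 2007.

\bibitem{KI} G.~Kern-Isberner. \emph{Conditionals in Nonmonotonic Reasoning and
Belief Revision}. LNCS 2087, Springer, 2001.

\bibitem{KBSB} G.~Kern-Isberner, T.~Bock, K.~Sauerwald and C.~Beierle. Iterated
contraction of propositions and conditionals under the principle of conditional
preservation. In \emph{Proc.\ GCAI}, 2017.

\bibitem{KPPimp} S.~Konieczny and R.~Pino P\'erez. Improvement operators. In
\emph{Proc.\ KR}, 2008.

\bibitem{KPP} S.~Konieczny and R.~Pino P\'erez. On iterated contraction: Syntactic
characterization, representation theorem and limitations of the Levi identity. In
\emph{Proc.\ SUM}, 2017.

\bibitem{SKB} K.~Sauerwald, G.~Kern-Isberner and C.~Beierle. A conditional
perspective for iterated belief contraction. In \emph{Proc.\ ECAI}, 2020.
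arXiv:1911.08833.

\bibitem{SKB2} K.~Sauerwald, G.~Kern-Isberner and C.~Beierle. A conditional
perspective on the logic of iterated belief contraction. arXiv:2202.03196, 2022.

\bibitem{Schlechta} K.~Schlechta. \emph{Coherent Systems}. Elsevier, 2004.

\bibitem{Scott} D.~Scott. Measurement structures and linear inequalities.
\emph{Journal of Mathematical Psychology} 1, 233--247, 1964.

\bibitem{SS} D.~Scott and P.~Suppes. Foundational aspects of theories of
measurement. \emph{Journal of Symbolic Logic} 23, 113--128, 1958.

\bibitem{Spohn88} W.~Spohn. Ordinal conditional functions: A dynamic theory of
epistemic states. In \emph{Causation in Decision, Belief Change, and Statistics
II}, 105--134. Kluwer, 1988.

\bibitem{Spohn12} W.~Spohn. \emph{The Laws of Belief}. Oxford University Press,
2012.

\bibitem{TY} Gy.~Tur\'an and J.~Yaggie. Non-characterizability of belief revision:
An application of finite model theory. arXiv:1403.6512, 2014.

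\end{thebibliography}
\end{document}
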